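# Decomposing Non-Conservative Dynamics into Two Conservative Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian neural networks (LNNs) model conservative forces, meaning those that derive from a time-independent Lagrangian. Such forces are not closed under addition. We ask which forces are sums of conservative ones, and how many summands are needed. We prove that every continuous force field $f(q,\dot q)$, with any number $n$ of degrees of freedom, is exactly the sum of two conservative forces on all of phase space. The two Lagrangians are twice differentiable, and their mass matrices are arbitrarily close to the identity. The count depends on regularity. For $n\ge2$, $n$ analytic Lagrangians are locally sufficient for analytic forces and in general necessary, while a generic smooth force needs $n$ or $n+1$ smooth ones. As a consequence, the sum or average of two LNNs is a universal approximator in the uniform norm.

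## I. Introduction

Two forces that come from potentials add up to a third. Liu et al. [1] remark that this fails for the larger class of conservative forces used by their Neural New-Physics Detector (NNPhD), which splits an observed force into the output of a Lagrangian neural network [2] and a small non-conservative remainder. This raises a natural question: *which forces are sums of conservative forces, and how many terms does it take?*

As a simple example, let $K''(v)=\sqrt{1+v^2}$ and consider

$$
L_\pm=K(v)\pm\frac{v^3}{6}\pm\frac{\gamma q}{2},\qquad v=\dot q. \tag{1}
$$

The masses $\sqrt{1+v^2}\pm v$ are positive, and the Euler–Lagrange accelerations are $\pm\frac\gamma2\sqrt{1+v^2}-\frac\gamma2v$. Each conserves its own energy, and their sum is the friction force $-\gamma v$. For a general force, counting functions suggests that two terms are too few, since the force has $n$ components and each Lagrangian is one scalar. We show that this count is correct for analytic Lagrangians, whereas two twice differentiable Lagrangians always suffice.

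The case of one summand is the inverse problem of the calculus of variations. Douglas [3] analyzed it for $n=2$, and Kruglikov and Matveev [4] proved that a generic system with $n\ge2$ has no Lagrangian. Other works add an explicitly non-Lagrangian force [5, 6]. The closest results we know are those of Roels [7] and of Vilela Mendes and Duarte [8], who write a vector field in even dimension $m$ as one gradient plus up to $m-1$ Hamiltonian fields. Their decomposition retains a dissipative term, and its summands need not be second-order equations. We know of no earlier result on the number of Lagrangians in a sum.

Our methods come from the isometric embedding problem, which shows a similar dependence on regularity. We use the corrugations of Nash and Kuiper [9], the Cauchy–Kovalevskaya approach of Janet and Cartan [10], and Gromov's inversion of underdetermined operators [11]. The main new ingredient is an explicit corrugation that acts on two Lagrangians at once.

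Section II sets up the problem, explains this corrugation and states the theorems informally. Section III applies them to physical examples and to learned models. The appendices contain the formal statements and proofs.

## II. Method

### A. Notation

A state is $z=(q,v)\in\mathbb R^{2n}$, and $\Omega=\{v\ne0\}$ is the set of moving states. As in [1], the right-hand side of $\ddot q=f(q,\dot q)$ is called a *force*. All forces and Lagrangians here are time-independent. We write $\|\cdot\|$ for the operator norm and $j^\ell g(z)$ for the $\ell$-jet of $g$ at $z$. The $\ell$-jet of a scalar function has $J_\ell=\binom{2n+\ell}{\ell}$ components.

### B. Conservative forces

For a twice differentiable Lagrangian $L(q,v)$, put

$$
M_L=\nabla_v^2L,\qquad N_L=\nabla_qL-(v\cdot\nabla_q)\nabla_vL,\qquad f_L=M_L^{-1}N_L. \tag{2}
$$

We call $L$ *regular* if the mass matrix $M_L$ is invertible, and then call $f_L$ *conservative*. The energy $H=v\cdot\nabla_vL-L$ is constant along every solution of $\ddot q=f_L$, because $\dot H=v\cdot(M_L\ddot q-N_L)=0$.

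Friction $f=-\gamma v$, with $\gamma>0$, is not conservative on $\mathbb R^{2n}$. For $n=1$ this is Lemma 2 of [1], which uses the same class of twice differentiable Lagrangians. For any $n$, the identity $f_L(q,0)=0$ would make $H(q,0)$ constant. Every motion converges to rest, so $H$ would be constant, contradicting $\nabla_vH=M_Lv$.

### C. The force decomposition into conservative parts

**Definition II.1 (conservative decomposition).** A *conservative decomposition of $f$ of length $k$* is an identity

$$
f=f_{L_1}+\dots+f_{L_k} \tag{3}
$$

with regular Lagrangians $L_a$. We abbreviate $M_a=M_{L_a}$ and $f_a=f_{L_a}$.

### D. Corrugating two Lagrangians

A small, rapid oscillation with wave vector $\zeta=(\xi,\eta)$ adds approximately $s\,\zeta\zeta^T$ to the Hessian of $L$, where $s$ has mean zero. It barely changes $L$ or $\nabla L$. Adding exactly this term changes $M_L$ by $s\,\eta\eta^T$ and $N_L$ by $-s(\xi\cdot v)\eta$, so the force changes by

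$$
\Delta f_L=-\frac{s\,w}{1+s\,\eta^TM_L^{-1}\eta}\,M_L^{-1}\eta,\qquad w=\xi\cdot v+\eta\cdot f_L. \tag{4}
$$

Here $w$ is the rate at which the motion crosses the wave fronts. For positive definite $M_L$, the effective mass $m=1/(\eta^TM_L^{-1}\eta)$ becomes $m+s$, and Eq. (4) shows that the flux $mw$ is unchanged. Thus $s$ has mean zero exactly when the mean of $1/w$ is preserved.

Given two Lagrangians, choose $\eta$ so that $M_1^{-1}\eta$ and $M_2^{-1}\eta$ are parallel. There is a basis of such vectors, because two positive quadratic forms can be diagonalized together. If $v\neq0$, choose $\xi$ so that $w_1,w_2>0$. Now let the two crossing rates oscillate in antiphase:

$$
w_a'(\theta)=\sqrt{w_a^2+A^2}+(-1)^aA\cos\theta,\qquad
\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{w_a'(\theta)}=\frac1{w_a}. \tag{5}
$$

The oscillations cancel in $w_1'+w_2'$ and leave a gain of order $A^2$. One component of the total force therefore increases while the others stay fixed. The same two Lagrangians can be used for every component.

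### E. The regularity transition

Iterating the corrugation gives our main result, proved in Appendix A.

**Theorem 1 (Informal).** *Every continuous force on $\mathbb R^{2n}$ is the sum of two conservative forces whose mass matrices are uniformly as close to the identity as we wish.*

Friction shows that two is optimal. The theorem has two implications. (1) *Conservative remainders:* every force has a splitting $f=f_{\rm c}+f_{\rm n}$ in which both parts are conservative. (2) *Universal approximation:* two LNNs in parallel can fit any continuous force uniformly on a compact set.

Smoother Lagrangians are less flexible, as Appendices B and C show.

**Theorem 2 (Informal).** *For $n\ge2$, every analytic force is locally the sum of $n$ conservative forces with analytic Lagrangians. A generic force is not the sum of fewer, even with $C^\infty$ Lagrangians.*

**Theorem 3 (Informal).** *A generic smooth force is locally the sum of $n+1$ conservative forces with smooth Lagrangians. Near a moving state, $2n+1$ suffice for every smooth force.*

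| Lagrangians | Forces | Domain | Optimal length |
|---|---|---|---|
| Twice differentiable | All continuous | Global | $2$ |
| Smooth | Generic smooth | Local | $n$ or $n+1$ |
| Analytic | All analytic | Local | $n$ |

*Table I. Lengths of conservative decompositions for $n\ge2$.*

## III. Results for physical examples

### A. Friction and gravitational radiation

The damped double pendulum and the inspiraling binary of [1] both have $n=2$. Their forces are analytic in position and polynomial in velocity, so the formal version of Theorem 2 applies to arbitrarily large velocity ranges. On any compact set of states, avoiding collision for the binary, each is exactly the sum of two conservative forces with analytic Lagrangians and positive definite masses. The Neptune example depends explicitly on time and is not covered.

The dependence on regularity is visible for one particle in space. For $n=3$ we have $2J_{28}<3J_{26}$. A generic polynomial force of degree 26 therefore has a decomposition of length two with $C^2$ Lagrangians on $\Omega$, but none with $C^{28}$ Lagrangians on any open set.

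### B. Ensembles of LNNs

NNPhD detects new physics through a jump in its fitting error, whose ideal height is the distance from $f$ to the class represented by its conservative branch [1]. Suppose that this branch is replaced by the sum or average of two LNNs of unrestricted width. By Corollary 1.1 below, the distance is then zero for every continuous force on a compact set, even in the uniform norm. Constraining both mass matrices to be close to the identity does not change this. This conclusion concerns expressivity, and we make no claim about what a particular training run finds.

### C. Nearly constant masses require large forces

The two summands generally have to be large and nearly opposite. Equation (2) gives $\nabla_v\cdot N_L=-v\cdot\nabla_q\operatorname{tr}(M_L-I)$ as distributions, and $f_L=N_L-(M_L-I)f_L$. If $L_1,L_2\in C^2(\Omega)$ and $\|M_a-I\|\le\varepsilon$, it follows for $\varphi\in C_c^\infty(\Omega)$ that

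$$
\Big|\int (f_1+f_2)\cdot\nabla_v\varphi\,dz\Big|\le C_\varphi\,\varepsilon\Big(1+\sup_{\operatorname{supp}\varphi}(|f_1|+|f_2|)\Big).
$$

For friction the left side equals $n\gamma|\int\varphi|$, so the summands grow at least like $1/\varepsilon$. This order is attained on bounded velocity ranges by rescaling Eq. (1) to $M_\pm=\sqrt{1+\varepsilon^2v^2}\pm\varepsilon v$ and $N_\pm=\pm\gamma/(2\varepsilon)$.

## IV. Conclusion

We have shown that sums of two conservative forces exhaust all continuous forces, whereas the optimal number for analytic Lagrangians is $n$ when $n\geq 2$. In particular, the inductive bias of an LNN does not survive averaging its predictions with those of a second one. We have not decided between $n$ and $n+1$ in the smooth case, nor found the regularity at which two summands stop sufficing. We also do not know whether the Lagrangians of Theorem 1 can have all second derivatives continuous at $v=0$.

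## References

[1] Z. Liu, B. Wang, Q. Meng, W. Chen, M. Tegmark and T.-Y. Liu, *Machine-learning non-conservative dynamics for new-physics detection*, arXiv:2106.00026.

[2] M. Cranmer, S. Greydanus, S. Hoyer, P. Battaglia, D. Spergel and S. Ho, *Lagrangian neural networks*, arXiv:2003.04630.

[3] J. Douglas, Trans. Amer. Math. Soc. **50**, 71 (1941).

[4] B. S. Kruglikov and V. S. Matveev, *Almost every path structure is not variational*, arXiv:2203.15029.

[5] T. Mestdag, W. Sarlet and M. Crampin, *The inverse problem for Lagrangian systems with certain non-conservative forces*, arXiv:1004.0674.

[6] R. Seabourne and A. Cicirello, *Dissipative Lagrangian neural networks for the interpretable modelling of passive mechanical systems*, arXiv:2610.15996.

[7] J. Roels, C. R. Acad. Sci. Paris Sér. A **278**, 29 (1974).

[8] R. Vilela Mendes and J. T. Duarte, *Decomposition of vector fields and mixed dynamics*, J. Math. Phys. **22**, 1420 (1981).

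[9] J. Nash, Ann. of Math. **60**, 383 (1954); N. H. Kuiper, Indag. Math. **17**, 545 (1955).

[10] M. Janet, Ann. Soc. Polon. Math. **5**, 38 (1926); É. Cartan, ibid. **6**, 1 (1927).

[11] M. Gromov, *Partial Differential Relations* (Springer, 1986).

[12] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numerica **8**, 143 (1999).

[13] R. De Leo, *Proof of a Gromov conjecture on the infinitesimal invertibility of the metric inducing operators*, arXiv:1711.01709.

## Appendix A: Theorem 1 (formal)

**Theorem 1.** *Let $n\ge1$, let $f:\mathbb R^{2n}\to\mathbb R^n$ be continuous, and let $0<\varepsilon<1$. There are twice differentiable $L_1,L_2:\mathbb R^{2n}\to\mathbb R$ such that:*

1. *$f=f_1+f_2$ everywhere;*
2. *$\|M_a-I\|<\varepsilon$ everywhere;*
3. *$M_a$ and $f_a$ are continuous on $\mathbb R^{2n}$, and $L_a$ is $C^2$ on $\Omega$.*

Let $\Lambda_1=I$. Let $\Lambda_2$ be diagonal, with distinct entries in $[1,1+\varepsilon/4]$ and first entry $1$. Choose $r\in(0,\varepsilon/4)$ so small that the following holds for symmetric matrices with $\|M_a-\Lambda_a\|\le r$. The matrix $M_1^{-1}M_2$ has simple eigenvalues, with unit eigenvectors $b_i$ that depend continuously on $(M_1,M_2)$ and whose dual basis satisfies $|\eta_i|\le2$. The $b_i$ are orthogonal for both forms, so

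$$
M_a=\sum_i m_{ai}\,\eta_i\eta_i^T,\qquad \tfrac12\le m_{ai}\le2. \tag{A1}
$$

We first show how to add a prescribed increment $e$ to the total force, with arbitrarily small error.

**Lemma 1.** *There are $\beta,C_0>0$, depending only on $n$, with the following property. Let $L_1,L_2\in C^2(\Omega)$. Let $e:\Omega\to\mathbb R^n$ and $T,d,\delta:\Omega\to(0,\infty)$ be continuous, with*

$$
\|M_a-\Lambda_a\|\le r,\qquad |f_a|\le T/4,\qquad |e|\le d\le\beta T.
$$

*Then there are $u_a\in C^\infty(\Omega)$ such that $L_a'=L_a+u_a$ is regular and, pointwise,*

$$
|f_1'+f_2'-f_1-f_2-e|\le\delta,\qquad |u_a|+|\nabla u_a|\le\delta, \tag{A2}
$$

$$
\begin{gathered}
\|M_a'-M_a\|\le C_0\sqrt{d/T},\qquad |f_a'-f_a|\le C_0\sqrt{dT},\\
\|\nabla^2u_a\|\le C_0(1+T/|v|)^2\sqrt{d/T}.
\end{gathered} \tag{A3}
$$

*Proof.* We construct matrix fields that would solve the problem exactly if they were Hessians, and then approximate them by Hessians.

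**(1) The exact increments.** For $\iota=(i,\pm)$, define continuous fields on $\Omega$ by

$$
b_\iota=\pm b_i,\qquad \eta_\iota=\pm\eta_i,\qquad e_\iota=\max(\eta_\iota\cdot e,0),\qquad \zeta_\iota=\big(Tv/|v|^2,\ \eta_\iota\big).
$$

These fields stay fixed throughout the proof. We have $e=\sum_\iota e_\iota b_\iota$ and $0\le e_\iota\le2d$. At each point, at most one of $e_{(i,+)}$ and $e_{(i,-)}$ is nonzero.

Take a countable, locally finite cover of $\Omega$ by relatively compact open sets $V_j$, with each point in at most $2n+1$ of them. Since $\Omega$ has covering dimension $2n$, it can be chosen to refine any given open cover. Let $\chi_j$ be a subordinate partition of unity. Enumerate the pairs $(j,\iota)$ and call them *steps*. Each step has a continuous phase $\theta(z)$. The cover and the phases will be chosen in part (3).

For each $\iota$ we keep two running functions $w_1,w_2$, which start at

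$$
w_a^{\rm in}=T+\eta_\iota\cdot f_a\in[T/2,\,3T/2],
$$

and two fixed fluxes $\mu_a=m_{ai}w_a^{\rm in}\in[T/4,\,3T]$. In step $(j,\iota)$, let $A(z)\ge0$ be the unique solution of

$$
\sum_{a=1}^2\Big(\sqrt{w_a^2+A^2}-w_a\Big)=\chi_je_\iota. \tag{A4}
$$

It is continuous in $z$. Define $w_a'(z,\theta)>0$ by Eq. (5), and put

$$
s_a(z,\theta)=\mu_a\Big(\frac1{w_a'(z,\theta)}-\frac1{w_a(z)}\Big).
$$

This function is continuous, vanishes where $\chi_je_\iota=0$, and has mean zero in $\theta$ by Eq. (5). The step ends by replacing $w_a(z)$ with $w_a'(z,\theta(z))$, which increases $w_1+w_2$ by exactly $\chi_je_\iota$. Set

$$
Z_a(z)=\sum_{\rm steps}s_a(z,\theta(z))\,\zeta_\iota(z)\zeta_\iota(z)^T.
$$

Fix $z$, and add $Z_a$ to the Hessian of $L_a$ without changing its gradient. For each $i$ with $\eta_i\cdot e\ne0$, only one $\iota=(i,\pm)$ contributes. Its terms telescope, and replace $m_{ai}$ in Eq. (A1) by $\mu_a/w_a^{\rm fin}$, where $w_a^{\rm fin}$ is the final value of $w_a$. The mass matrices remain diagonal in the same basis. By Eq. (4), these terms change $f_a$ only along $b_\iota$ and preserve the flux $\mu_a$. They therefore add $(w_a^{\rm fin}-w_a^{\rm in})b_\iota$ to $f_a$. Summing over $a$ and $i$, the total force changes by $\sum_{j,\iota}\chi_je_\iota b_\iota=e$.

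**(2) Bounds.** Take $\beta=[24(2n+1)]^{-2}$. As long as $w_a\in[T/4,2T]$, Eq. (A4) gives

$$
A^2\le2w_1e_\iota+e_\iota^2\le9dT,\qquad |w_a'-w_a|\le2A\le6\sqrt{dT}.
$$

For each $\iota$, at most $2n+1$ steps affect a given point. Inductively, $w_a$ moves by at most $6(2n+1)\sqrt{dT}\le T/4$ in total, and so stays in $[T/4,2T]$. Hence $|s_a|\le288\sqrt{d/T}$.

The exact increments thus satisfy Eq. (A3), with $Z_a$ in place of $\nabla^2u_a$ and a constant depending only on $n$. Let $C_0$ be twice this constant. Since $\mu_a/w_a^{\rm fin}\ge1/8$, the new mass matrices are at least $M_a/16\ge I/32$.

These bounds do not depend on the cover or the phases. Over each compact subset of $\Omega$, the new 2-jets therefore lie in a fixed compact set of regular jets, near which Eq. (2) is uniformly continuous. So there is a continuous $\rho>0$ on $\Omega$, independent of the cover and the phases, such that all conclusions of the lemma hold once

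$$
|u_a|+|\nabla u_a|+\|\nabla^2u_a-Z_a\|\le\rho. \tag{A5}
$$

**(3) Approximation by Hessians.** Choose the cover so fine that there are constant vectors $\zeta_{j\iota}$ with

$$
288\sqrt{d/T}\,\|\zeta_\iota\zeta_\iota^T-\zeta_{j\iota}\zeta_{j\iota}^T\|\le\frac{\rho}{4n(2n+1)}\quad\text{on }V_j.
$$

Replacing $\zeta_\iota$ by $\zeta_{j\iota}$ in every term then changes $Z_a$ by at most $\rho/2$.

We choose the phases in order. At step number $l\ge1$, the functions $s_a(z,\theta)$ are determined by the earlier phases. Approximate them uniformly by smooth functions $\tilde s_a$ with mean zero in $\theta$ and compact support in $V_j$ as functions of $z$. Let $W_a$ be the periodic, mean-zero solution of $\partial_\theta^2W_a=\tilde s_a$. Using the same frequency $\lambda$ for $a=1,2$, put

$$
\theta(z)=\lambda\,\zeta_{j\iota}\cdot z,\qquad u_{a,l}(z)=\lambda^{-2}W_a(z,\theta(z)).
$$

As $\lambda\to\infty$, we have uniformly

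$$
|u_{a,l}|+|\nabla u_{a,l}|+\big\|\nabla^2u_{a,l}-\tilde s_a(z,\theta(z))\,\zeta_{j\iota}\zeta_{j\iota}^T\big\|=O(1/\lambda).
$$

Taking $\tilde s_a$ close to $s_a$ and then $\lambda$ large, we make this expression, with $s_a$ in place of $\tilde s_a$, at most $2^{-l-1}\rho$. The locally finite sums $u_a=\sum_lu_{a,l}$ satisfy Eq. (A5). ∎

The wave vectors are singular at $v=0$, so we solve the equation there separately.

**Lemma 2.** *There are $L_1,L_2\in C^2(\mathbb R^{2n})$ with $\|M_a-\Lambda_a\|\le r/2$ everywhere and $f_1+f_2=f$ on $\{v=0\}$.*

*Proof.* Let $c\in(0,1)$ be small. Write $q=(q_1,q')$, $\langle q'\rangle=\sqrt{1+|q'|^2}$ and $g(q)=f(q,0)$. The function $|q_1|+c\langle q'\rangle$ is proper, so there is a smooth $\Psi$ with $\Psi'>0$ and $c\,\Psi'(|q_1|+c\langle q'\rangle)\ge|g(q)|$ for all $q$. Put

$$
U(q)=\Psi(q_1+c\langle q'\rangle)-\Psi(-q_1+c\langle q'\rangle),\qquad P=\partial_{q_1}U>0.
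$$

Then $|g|\le cP$ and $|\nabla_{q'}U|\le cP$. The first entry of $\Lambda_2$ is $1$, so the vectors $y=g+\Lambda_2^{-1}\nabla U$ and $x=\nabla U-y$ satisfy $|y|\ge(1-c)P$ and $|x|\le2cP$. The continuous symmetric matrix field

$$
S=\frac{xy^T+yx^T}{|y|^2}-\frac{(x\cdot y)\,yy^T}{|y|^4}
$$

satisfies $(I+S)y=\nabla U$ and $\|S\|\le6c/(1-c)$.

Let $S_t$ be a standard mollification of $S$ at scale $t$. For a derivative $\partial^\alpha$ in $(q,t)$ of order one or two, $t^{|\alpha|}\partial^\alpha S_t$ is the convolution of $S$ with a rescaled, compactly supported kernel of integral zero. It is therefore $O(c)$ uniformly, and tends to zero locally uniformly as $t\to0$.

On $\Omega$, define $K=\frac12v^TS_{|v|}(q)v$. Its Hessian differs from $\operatorname{diag}(0,S_{|v|})$ by at most a constant times these scaled derivatives at $t=|v|$. Hence $K$ extends to a $C^2$ function on $\mathbb R^{2n}$ with $\|\nabla^2K\|=O(c)$. On $\{v=0\}$ we have $K=0$, $\nabla K=0$ and $\nabla_v^2K=S$. Take

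$$
L_1=\tfrac12|v|^2+K+U,\qquad L_2=\tfrac12v^T\Lambda_2v-U.
$$

The mass bounds hold for small $c$. At $v=0$ the forces are $y$ and $-\Lambda_2^{-1}\nabla U$, whose sum is $g$. ∎

*Proof of Theorem 1.* Start from the pair $L_a^0$ of Lemma 2, and write $e^k=f-f_1^k-f_2^k$ for the error of the $k$th pair. Define

$$
\omega=\min(1,|v|^2),\qquad d=|e^0|+\omega,\qquad T=C_1\big(1+|e^0|+|f_1^0|+|f_2^0|\big),
$$

where $C_1\ge\max(8,1/\beta)$ and $2C_0/\sqrt{C_1}\le\min(r/2,1/8)$. Then $d\le T/C_1$, and $d$ vanishes exactly on $\{v=0\}$.

For $k\ge0$, obtain $L_a^{k+1}=L_a^k+u_a^k$ from Lemma 1, using the data $(e^k,\,T,\,4^{-k}d,\,4^{-k-1}\omega)$ for $(e,T,d,\delta)$. Equation (A2) gives $|e^{k+1}|\le4^{-k-1}d$. Summing Eq. (A3) gives

$$
\|M_a^{k+1}-M_a^0\|\le2C_0\sqrt{d/T}\le\frac r2,\qquad
|f_a^{k+1}-f_a^0|\le2C_0\sqrt{dT}\le\frac T8. \tag{A6}
$$

So the hypotheses of Lemma 1 hold at every stage. By Eqs. (A2) and (A3), the series $u_a=\sum_ku_a^k$ converges in $C^2$ on compact subsets of $\Omega$. There $L_a=L_a^0+u_a$ satisfies $f_1+f_2=f$ and $\|M_a-I\|\le r+\varepsilon/4<\varepsilon$.

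Extend $u_a$ by zero to $\{v=0\}$. Since $|u_a|+|\nabla u_a|\le|v|^2$, the extension is twice differentiable at these points, with vanishing first and second derivatives. Thus $M_a=M_a^0$ and $f_a=f_a^0$ there, and claims 1 and 2 hold everywhere. Finally, $d$ and $T$ are continuous on $\mathbb R^{2n}$ and $d=0$ on $\{v=0\}$, so Eq. (A6) shows that $M_a$ and $f_a$ are continuous there. ∎

**Corollary 1.1.** *Let $f$ and $\varepsilon$ be as in Theorem 1, and let $\mathcal K\subset\mathbb R^{2n}$ be compact. There are two Lagrangians, each a softplus network with one hidden layer, such that $\|M_a-I\|<\varepsilon$ and $|f-f_1-f_2|<\varepsilon$ on $\mathcal K$. The same holds with the average in place of the sum.*

*Proof.* Mollify the Lagrangians of Theorem 1 in $q$ alone. The results are $C^2$, because $L_a$, $\nabla L_a$ and $M_a$ are continuous. This mollification commutes with $L\mapsto M_L$ and $L\mapsto N_L$. Both $M_a$ and $N_{L_a}=M_af_a$ are continuous, so the masses and forces converge uniformly on $\mathcal K$ as the scale tends to zero. Networks with one hidden layer and a smooth nonpolynomial activation are dense in $C^2$ on compact sets [12, Theorem 4.1], which gives the claim. For the average, apply it to $2f$. ∎

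## Appendix B: Theorem 2 (formal)

**Theorem 2.** *Let $n\ge2$.*

1. *There is $\kappa=\kappa(n)>0$ with the following property. Let $Q\subset\mathbb R^n$ be compact, $v_0\in\mathbb R^n$ and $R>0$. Suppose that $f$ is holomorphic on a neighborhood in $\mathbb C^{2n}$ of $Q\times\{v\in\mathbb C^n:|v-v_0|\le R\}$, and real at real points. Then $f$ has a conservative decomposition of length $n$ near $Q\times\{v\in\mathbb R^n:|v-v_0|\le\kappa R\}$, with analytic Lagrangians and positive definite masses.*
2. *Let $k<n$, and take $\ell$ so large that $kJ_{\ell+2}<nJ_\ell$. There is a nonzero polynomial $\Pi$ such that $\Pi(z,j^\ell f(z))=0$ whenever $f$ has a conservative decomposition of length $k$ near $z$ with $C^{\ell+2}$ Lagrangians. In particular, a generic polynomial force of degree $\ell$ has no such decomposition on any open set.*

*Proof.* (1) Let $\hat e_a$ be the standard basis, and put

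$$
\nu=n^{-1/2}(1,\dots,1),\qquad B_a=I+\hat e_a\hat e_a^T. \tag{B1}
$$

The vectors $B_a\nu=\nu+n^{-1/2}\hat e_a$ form a basis. Let $g_a=\hat e_1$ for $a<n$ and $g_n=-(n-1)\hat e_1$, so that $\sum_a g_a=0$ and $\nu\cdot g_a\ne0$. With $v=v_0+Ry$ and a small constant $h>0$, we seek

$$
L_a=R^2\Big(\tfrac12y^TB_a^{-1}y+u_a(q,y)\Big)+h^{-1}q\cdot B_a^{-1}g_a.
$$

Multiplied by $h$, Eq. (3) reads

$$
\sum_{a=1}^n\big(B_a^{-1}+\nabla_y^2u_a\big)^{-1}\Big[B_a^{-1}g_a+hR^2\nabla_qu_a-hR\,(v\cdot\nabla_q)\nabla_yu_a\Big]=hf. \tag{B2}
$$

For $q_0\in Q$, write $q=q_0+\rho x$. Choose $\rho>0$ so that $f$ is holomorphic and bounded for complex $|x|,|y|\le1$, uniformly in $q_0$. Equation (B2) has the form $F_0(\nabla_y^2u)+hF_1=0$, where $F_0$ depends only on $n$ and $F_0(0)=0$. The function $F_1$ of $x$, $y$ and the derivatives of $u$ is holomorphic on a polydisc depending only on $n$, and is bounded there uniformly in $q_0$.

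Use orthonormal coordinates for $y$, the first being $\sigma=\nu\cdot y$. At the origin,

$$
\frac{\partial F_0}{\partial(\partial_\sigma^2u_a)}=-(\nu\cdot g_a)B_a\nu,
$$

and these vectors form a basis. For small $h$, the implicit function theorem therefore puts Eq. (B2) in the form $\partial_\sigma^2u=G$, where $G$ depends on $x$, $y$ and the other derivatives of order at most two. It is holomorphic with $|G|\le1$ on a polydisc depending only on $n$, and it is $O(h)$ when those derivatives vanish.

Impose $u=\partial_\sigma u=0$ on $\{\sigma=0\}$. The Cauchy–Kovalevskaya theorem gives a unique holomorphic solution, which is real at real points. The method of majorants gives a radius of convergence and a bound that depend only on $n$. At the origin $\nabla_y^2u=O(h)$. By Cauchy's estimates, the masses $B_a^{-1}+\nabla_y^2u_a$ are therefore positive definite for real $|x|,|y|<2\kappa$, where $\kappa$ depends only on $n$ and $h$ is small.

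The solutions for different $q_0$ solve the same equation (B2), with the same Cauchy data and the same small root $\partial_\sigma^2u$ on $\{\sigma=0\}$. By uniqueness they agree on overlaps, and so define the required Lagrangians.

(2) Such an $\ell$ exists because $J_{\ell+2}/J_\ell\to1$. By Eq. (2), the $2n+nJ_\ell$ components of $(z,j^\ell\sum_af_a)$ are rational functions of the $2n+kJ_{\ell+2}$ components of $(z,j^{\ell+2}L_1,\dots,j^{\ell+2}L_k)$. They are therefore algebraically dependent, which gives $\Pi$. For a generic polynomial $f$ of degree $\ell$, the polynomial $z\mapsto\Pi(z,j^\ell f(z))$ is nonzero, so it vanishes on no open set. ∎

## Appendix C: Theorem 3 (formal)

**Theorem 3.** *Let $n\ge2$. There are an integer $\ell$ and an open dense set $\mathcal G$ of jets $(z,j^{\ell+2}f)$ such that the following holds for every $C^\infty$ force $f$ defined near $z_0$.*

1. *If $(z_0,j^{\ell+2}f(z_0))\in\mathcal G$, then $f$ has a conservative decomposition of length $n+1$ near $z_0$.*
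2. *If $z_0\in\Omega$, then $f$ has one of length $2n+1$ near $z_0$.*

*In both cases the Lagrangians are $C^\infty$ with positive definite masses.*

We use Gromov's implicit function theorem ([11, §2.3.2]; see also [13, Theorem 1 and Corollary 1]).

> **(G)** Let $\mathcal D$ be a smooth nonlinear differential operator and $\mathcal A$ an open set of jets. Suppose that, at every $L$ with jets in $\mathcal A$, the linearization of $\mathcal D$ has a right inverse that is a linear differential operator of fixed order, with coefficients depending smoothly on a fixed finite jet of $L$. Then $\mathcal D$ is an open map, in the strong $C^\infty$ topology, on the smooth $L$ with jets in $\mathcal A$.

In particular, if $L$ has jets in $\mathcal A$ and $f-\mathcal D(L)$ vanishes to infinite order at $z_0$, then $\mathcal D(L')=f$ has a smooth solution near $z_0$ with jets in $\mathcal A$. Indeed, cutting off $f-\mathcal D(L)$ on shrinking balls around $z_0$ gives functions that tend to zero in $C^\infty$.

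We also use a standard fact about prolongation.

> **(P)** Suppose that, at a given $p$-jet, the linearization of an operator of order $p$ has surjective principal symbol at some covector. Then each prolongation $j^{i+p}\to j^i$, at fixed base point, is a submersion above that jet. For $i\ge1$, the derivatives of order $i$ of the output can be prescribed by choosing those of order $i+p$ of the input.

To see this, take the covector to be $dz_1$. The derivative $\partial^\alpha$ of the output depends surjectively on $\partial^\alpha\partial_1^p$ of the input. Its other arguments have lower order or fewer $z_1$-derivatives, so the system is triangular.

Now let $\mathcal D(L_1,\dots,L_{n+1})=\sum_af_a$, and fix $\ell$ with $nJ_{\ell+2}<(n+1)J_\ell$. Let $\mathcal J$ be the space of jets $(z,j^{\ell+4}L_1,\dots,j^{\ell+4}L_{n+1})$ with positive definite masses. The next lemma follows Gromov's idea of inverting the adjoint algebraically [11, §2.3.8].

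**Lemma 3.** *The hypothesis of (G) holds on an open dense set $\mathcal A\subset\mathcal J$ that contains jets over every point of $\Omega$.*

*Proof.* Let $E_L$ be the linearization of $L\mapsto f_L$, and let $E_L^*$ be its formal adjoint. For an $\mathbb R^n$-valued function $X$, the scalar $E_L^*X$ is the variational derivative of $\int X\cdot f_L\,dz$ with respect to $L$. It has order two in $X$ and four in $L$. As an operator on $L$, its principal symbol is the second $s$-derivative of $X\cdot\Delta f_L$ at $s=0$. By Eq. (4), this equals

$$
2\,(\xi\cdot v+\eta\cdot f_L)\,(\eta^TM_L^{-1}\eta)\,(X^TM_L^{-1}\eta),
$$

which is a nonzero polynomial in $\zeta$ if $v\ne0$ and $X(z)\ne0$. For such $z$ and a fixed jet of $X$, (P) shows that $j^\ell(E_L^*X)(z)=0$ is a condition of codimension $J_\ell$ on $j^{\ell+4}L$.

Each point of $\mathcal J$ defines a linear map, with rational coefficients,

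$$
\mathcal R:\ j^{\ell+2}X(z)\longmapsto\big(j^\ell(E_{L_a}^*X)(z)\big)_{a=1}^{n+1}.
$$

Consider the pairs formed by a point of $\mathcal J$ over $\Omega$ and an element of $\ker\mathcal R$ with $X(z)\ne0$. They form a semialgebraic set of dimension at most

$$
\dim\mathcal J+nJ_{\ell+2}-(n+1)J_\ell<\dim\mathcal J.
$$

So $\ker\mathcal R\subset\{X(z)=0\}$ on a dense subset of $\mathcal J$. Let $\mathcal A$ be the open dense set where $\mathcal R$ attains its largest rank. The kernel varies continuously on $\mathcal A$, so the inclusion holds throughout $\mathcal A$.

The pseudoinverse $\mathcal R^+$ is smooth on $\mathcal A$, and $X(z)$ is the zeroth-order component of $\mathcal R^+\mathcal R\,j^{\ell+2}X$. This is an operator identity $\sum_aP_aE_{L_a}^*=I$, where $P_a$ has order $\ell$ and coefficients smooth on $\mathcal A$. Taking adjoints gives $\sum_aE_{L_a}P_a^*=I$, the required right inverse.

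Finally, the changes of variables $(q,v)\mapsto(Yq+q_0,Yv)$, with $Y$ invertible, preserve the rank of $\mathcal R$ and act transitively on $\Omega$. So $\mathcal A$ contains jets over every point of $\Omega$. ∎

*Proof of Theorem 3.* (1) Let $\mathcal N\subset\mathcal J$ be the open set where the vectors $(\xi\cdot v+\eta\cdot f_a)M_a^{-1}\eta$ span $\mathbb R^n$ for some $\zeta$. By Eq. (4) and (P), the map $\pi$ from $\mathcal N$ to the jets $(z,j^{\ell+2}\mathcal D(L))$ is a submersion.

It is also onto. Any positive definite mass and any constant force are realized by $L_a=\frac12v^TM_av+q\cdot M_af_a$. For $a\le n$, take $M_a=B_a^{-1}$ from Eq. (B1) and $f_a=\hat e_1$, so that the spanning condition holds at $\zeta=(0,\nu)$. Choose $f_{n+1}$ to match the value of the sum, and match its derivatives by (P).

Hence $\mathcal G=\pi(\mathcal A\cap\mathcal N)$ is open and dense. If the jet of $f$ at $z_0$ lies in $\mathcal G$, then (P) extends a preimage in $\mathcal A\cap\mathcal N$ to a formal power series solution. Borel's lemma gives smooth Lagrangians, with jets in $\mathcal A$ near $z_0$, for which $f-\mathcal D(L)$ vanishes to infinite order at $z_0$. Now apply (G).

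(2) By Lemma 3, choose $L_1,\dots,L_{n+1}$ with jets in $\mathcal A$ near $z_0$, and let $g=f-\mathcal D(L)$. Take $n$ further Lagrangians with masses $B_a^{-1}$ and constant forces that sum to $g(z_0)$, none of them orthogonal to $\nu$. This is possible because $n\ge2$. By (P) and Borel's lemma, we can change their terms of order at least three so that their total force $\tilde g$ agrees with $g$ to infinite order at $z_0$. Applying (G) to $f-\tilde g$ and the first $n+1$ Lagrangians completes the proof. ∎
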